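# A sharp hardness threshold for approximating the limit of LQP methods on monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a monotone complementarity problem has many solutions, the convergence theory of the logarithmic-quadratic proximal (LQP) method does not identify the limit. It shows that the limit lies within $\operatorname{dist}(x^0,\Omega^*)$ of the solution nearest to the starting point $x^0$. For linear problems this nearest solution is computable in polynomial time. We prove that, for every fixed $\theta<1$, finding a point within $\theta\operatorname{dist}(x^0,\Omega^*)$ of the limit is PSPACE-hard under polynomial-time Turing reductions. For steps bounded away from zero, the result covers the exact LQP and proximal point methods with bounded steps, the extragradient method with its usual step bound, and an unrelaxed prediction-correction LQP method with any steps that pass its accuracy test. The hard matrices are nonsymmetric and are encoded in binary.

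**Keywords:** Complementarity problems, LQP method, proximal point algorithm, equilibrium selection, hardness of approximation.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
In this paper $F(x)=Mx+q$ has rational data and is monotone, that is, $x^TMx\ge0$ for all $x$. The solution set $\Omega^*$ is assumed nonempty. It is the set of zeros of $F+N_+$, where $N_+$ is the normal cone operator of the nonnegative orthant.

The proximal point algorithm (PPA) [19] is the basic method for finding such a zero. Auslender, Teboulle and Ben-Tiba [1] introduced an interior version, the LQP method, whose next iterate is the positive solution of
$$\beta_kF_j(x)+x_j-(1-\mu)x^k_j-\mu (x_j^k)^2/x_j=0,\qquad j=1,\dots,n. \tag{2}$$
Prediction-correction methods avoid solving (2) exactly. The method of Bnouhachem et al. [4] also combines the current search direction with the previous one.

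All these methods converge to some $x^\infty\in\Omega^*$, and in applications it matters which one. In the traffic example of [4], flow can be moved from the paths $(1,3)$ and $(5,11)$ to the paths $(11)$ and $(5,1,3)$ without changing any link load or demand. The reported path flow is therefore a choice made by the algorithm. The practical importance of such choices is discussed in [5].

The iterates never move away from any solution, a property called Fejér monotonicity. Hence
$$\|x^\infty-P_{\Omega^*}[x^0]\|\le\operatorname{dist}(x^0,\Omega^*), \tag{3}$$
where $P_K$ denotes the projection on $K$. We prove that, unless P = PSPACE, **no polynomial-time prediction of the limit improves the factor 1 in (3) to any smaller constant**. The methods and step restrictions are listed in Section 2, and the result is Theorem 3.

The closest earlier results known to us prove PSPACE-hardness for the Lemke–Howson algorithm [12], the simplex method [10] and online gradient descent [9]. They concern pivoting paths or exact properties of iterates. A fixed relative error raises a different difficulty. The PPA is nonexpansive, so it cannot amplify a small signal. A simulation that loses a constant factor at each gate leaves only an exponentially small trace in the limit. We need almost all of the initial distance to survive an exponentially long computation and to end up in a direction that encodes the answer. We achieve this by using the polynomials from the proof of IP = PSPACE [17, 20, 21] as error-correcting codes.

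## 2 Preliminaries

We collect the methods and the known results that we need. Write $P$ for the projection on $\mathbb R^n_+$. The parameters $\mu,\eta,\rho\in(0,1)$ and $\bar\beta>0$ are fixed. In every method $x^0>0$ and $\inf_k\beta_k>0$.

**Method A (PPA).** $x^{k+1}=P[x^k-\beta_kF(x^{k+1})]$, with $\beta_k\le\bar\beta$.

**Method B (exact LQP).** $x^{k+1}$ is the positive solution of (2), with $\beta_k\le\bar\beta$.

**Method C (extragradient).** $\tilde x^k=P[x^k-\beta_kF(x^k)]$ and $x^{k+1}=P[x^k-\beta_kF(\tilde x^k)]$, with $\sup_k\beta_k\|M\|<1$.

**Method D** ([4, (25)–(29)]).

*First step:* Let $\tilde x^k>0$ solve (2) with $F(x)$ replaced by $F(x^k)$. Put $r^k=x^k-\tilde x^k$ and $\xi^k=\beta_k(F(\tilde x^k)-F(x^k))$. The step must satisfy
$$\|\xi^k\|\le\eta\|r^k\|. \tag{4}$$

*Second step:* Compute
$$d^k=r^k+\frac{\xi^k}{1+\mu},\qquad \alpha_k=\frac{(r^k)^T(r^k+\xi^k)}{(1+\mu)\|d^k\|^2},\qquad g^k=x^k-P\Big[x^k-\frac{\alpha_k\beta_k}{1+\mu}F(\tilde x^k)\Big].$$

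*Third step:* Put $D_0=g^0$. For $k\ge1$ put $D_k=g^k+\lambda_kD_{k-1}$, where $\lambda_k=\max\{0,-(g^k)^TD_{k-1}/\|D_{k-1}\|^2\}$. Then
$$x^{k+1}=\rho x^k+(1-\rho)P[x^k-\delta_kD_k],\qquad \delta_k=\frac{\|g^k\|^2+\alpha_k^2\|d^k\|^2}{2\|D_k\|^2}.$$

No upper bound on $\beta_k$ is assumed in Method D, so self-adaptive rules that enlarge the step are allowed.

**Lemma 1** [19, 1, 14, 4]**.** *Each of Methods A–D converges to a point $x^\infty\in\Omega^*$, and $\|x^{k+1}-x^*\|\le\|x^k-x^*\|$ for all $k$ and all $x^*\in\Omega^*$.*

**Lemma 2** [6, Theorem 3.1]**.** *Let $G$ be affine and monotone, and let $Z(0)\ge0$. There is a unique Lipschitz curve $Z(t)\ge0$ with $-\dot Z\in G(Z)+N_+(Z)$ almost everywhere. It satisfies $\|\dot Z\|\le\|v\|$ for every $v\in G(Z(0))+N_+(Z(0))$.*

Deciding the truth of a quantified Boolean formula with at most three literals per clause is PSPACE-complete [22]. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, joined to it by a cycle of implications.

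For a vector $b$, let $b[j\leftarrow a]$ be the result of replacing $b_j$ by $a$. The next lemma is Shen's arithmetization [21].

**Lemma 3.** *Such a formula determines, over any field $\mathbb F$, polynomials $f_0,\dots,f_N$ of degree at most 3 in each variable, with $N$ polynomial in its length, such that:*

1. *$f_0$ is a product of explicit factors, one for each clause, each in at most three variables;*
2. *for explicit indices $j_i$ and maps $\Pi_i:\mathbb F^3\to\mathbb F$,*
$$f_i(b)=\Pi_i\big(b_{j_i},\,f_{i-1}(b[j_i\leftarrow0]),\,f_{i-1}(b[j_i\leftarrow1])\big); \tag{5}$$
3. *$f_N(0)\in\{0,1\}$ is the truth value of the formula.*

**Proof:** Let $f_0$ be the product of the usual clause polynomials. Remove the quantifiers from the inside, using $\Pi(c,s,t)=st$ for $\forall$ and $\Pi(c,s,t)=1-(1-s)(1-t)$ for $\exists$. Before each removal, apply $\Pi(c,s,t)=(1-c)s+ct$ to every variable. This makes the polynomial multilinear and preserves its values at Boolean points. ∎

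The idea of the construction is as follows. Oscillators run through all the challenges of the interactive proof associated with (5). Stage $i$ of a network receives the values of $f_{i-1}$ along a line, one after another, and emits one value of $f_i$ on a slower time scale. Distinct polynomials of low degree disagree almost everywhere, so the stage can be nonexpansive and yet lose almost no energy. The last stage stores the energy in a coordinate named by the answer.

## 3 Construction and convergence results

Fix a rational $\varepsilon\in(0,1/10)$. Polynomial bounds may depend on $\varepsilon$. Let $p\ge N/\varepsilon$ be a power of 4, let $\mathbb F$ be the field with $p$ elements, and let $b$ be a point over $\mathbb F$. We construct a problem whose limit reveals $f_N(b)$. Here "polynomial" means polynomial in $p$ and the length of the formula. Unit coordinate vectors are denoted by $e_\sigma$.

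### 3.1 Passive blocks

We use passive complementarity systems, as in [8].

**Definition 1.** A *block* has an input $u$, a state $X$ and an internal vector $z$, any of which may be absent. It has an output $y$, a velocity $\dot X$ and a slack $w$, which are rational linear functions of $(u,X,z)$. We require
$$\Psi:=\|u\|^2-\|y\|^2-2X^T\dot X+2z^Tw\ge0\quad\text{for all }(u,X,z). \tag{6}$$
In a *run* of the block these vectors depend on $t\in[0,T]$, $\dot X$ is the derivative of $X$, and $z\ge0$, $w\ge0$, $z^Tw=0$.

Write $\|\cdot\|_T$ for the norm of $L^2(0,T)$. The difference of two runs satisfies $\Delta z^T\Delta w\le0$. Applying (6) to this difference and integrating, we get
$$\|\Delta X(T)\|^2+\|\Delta y\|_T^2\le\|\Delta X(0)\|^2+\|\Delta u\|_T^2. \tag{7}$$
Feeding the output of one block into another gives a block, since the forms $\Psi$ add. Discarding output coordinates also preserves (6).

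We use three kinds of blocks. In each of them a complementary $z$ always exists, and $y$ and $\dot X$ are Lipschitz functions of $(u,X)$ that do not depend on its choice.

**Gates.** A *description* of a cone is a representation $\{Uz:z\ge0,\ Vz\ge0\}$ with rational matrices. A cone formed from described cones by a formula of polynomial size in $+$ and $\cap$ has a description of polynomial size. The following lemma is a conic form of Kirszbraun's extension theorem; see [3] for other constructive forms.

**Lemma 4.** *Let $K=\{(Uz,Yz):z\ge0,\ Vz\ge0\}$, and let $\Gamma(u)$ be the second component of $P_K[(2u,0)]$. Then $y=\Gamma(u)$ is realized by a block without state. Suppose that $(\bar u,\bar y)\in K$, $\|\bar u\|=\|\bar y\|$, and*
$$u^T\bar u\le y^T\bar y\quad\text{for all }(u,y)\in K. \tag{8}$$
*Then $\Gamma(s\bar u)=s\bar y$ for all $s\ge0$.*

**Proof:** The optimality conditions for the projection say that $(z,z')$ is complementary to
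$$w=\tfrac12(U^TU+Y^TY)z-U^Tu-V^Tz',\qquad w'=Vz.$$
With internal vector $(z,z')$ and output $Yz$, we find $\Psi=\|u-Uz\|^2$.

Next, $(2\bar u,0)-(\bar u,\bar y)=(\bar u,-\bar y)$ is orthogonal to $(\bar u,\bar y)$, and by (8) it lies in the polar cone of $K$. Hence $P_K[(2\bar u,0)]=(\bar u,\bar y)$. Projection on a cone is positively homogeneous. ∎

In particular, $\Gamma$ is nonexpansive and $\Gamma(0)=0$.

**Rectifiers.** For $\kappa>0$ and $\ell\ge0$ with $\sqrt{2\kappa}$ and $\sqrt\ell$ rational, consider
$$\dot v=\kappa\big[(2u-v)_+-\ell v\big],\qquad y=\sqrt\ell\,v. \tag{9}$$
Take $X=v/\sqrt{2\kappa}$, $\dot v=\kappa(z-\ell v)$ and $w=(z-2u+v)/2$. Then $\Psi=\|u-z\|^2$, so (9) is a block.

**Sources.** Let $S$ be a rational skew-symmetric matrix and let $\sqrt{2\gamma}$ be rational. For a state $(X_1,\dots,X_m)$ put
$$\dot X_j=SX_j-\gamma X_j-2\gamma\sum_{i<j}X_i,\qquad y=\sqrt{2\gamma}\sum_jX_j.$$
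Here $\Psi=0$. If $X_j(0)=s_j\chi_0$ with scalars $s_j$, then
$$y(t)=\Big(\sum_j s_j\sqrt{2\gamma}\,e^{-\gamma t}L_{m-j}(2\gamma t)\Big)e^{tS}\chi_0, \tag{10}$$
where $L_j$ is the Laguerre polynomial. Indeed, after removing the factor $e^{tS}\chi_0$, the Laplace transform of $\sum_jX_j$ at $\omega$ is $\sum_js_j(\omega-\gamma)^{m-j}/(\omega+\gamma)^{m-j+1}$. Recall that the functions $\sqrt{2\gamma}\,e^{-\gamma t}L_j(2\gamma t)$ form an orthonormal basis of $L^2(0,\infty)$.

### 3.2 The signals

Put $B=p^5$ and $T_i=B^{2i}$. For $1\le i\le N$ let
$$a_i(t)=\lfloor t/T_i\rfloor\bmod p,$$
read as an element of $\mathbb F$ through its binary digits. Put $a_{N+1}=0$, $b^N=b$ and $m_N=0$. For $i=N,\dots,1$ define
$$c_i=b^i_{j_i},\qquad b^{i-1}=b^i[j_i\leftarrow a_i],\qquad m_{i-1}=m_i+c_ia_i+a_{i+1}a_i^2 .$$
The *symbol of level $i$* is
$$\sigma_i(t)=\big(a_{i+1},\,f_i(b^i),\,m_i\big)\in\mathbb F^3.$$
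It depends only on $a_{i+1},\dots,a_N$. In particular $\sigma_N=(0,f_N(b),0)$ is constant.

A *curve* is a set $\mathcal C=\{(a,P_1(a),P_2(a)):a\in\mathbb F\}$, where $P_1$ and $P_2$ are polynomials of degrees at most 3 and 2. There are $p^7$ curves, and distinct curves share at most three points. If $P_2(a)=m+ca+a'a^2$, put
$$\operatorname{out}_i(\mathcal C)=\big(a',\,\Pi_i(c,P_1(0),P_1(1)),\,m\big).$$

**Lemma 5.** *On each interval $[jT_{i+1},(j+1)T_{i+1})$, $j\in\mathbb Z$, the symbol $\sigma_{i-1}(t)$ runs periodically through a curve $\mathcal C$. It spends time $T_i$ at each point in each period. On this interval $\sigma_i(t)=\operatorname{out}_i(\mathcal C)$.*

**Proof:** The digits $a_{i+1},\dots,a_N$ are constant there, and $a_i$ cycles through $\mathbb F$. Take $P_1(a)=f_{i-1}(b^i[j_i\leftarrow a])$ and $P_2(a)=m_i+c_ia+a_{i+1}a^2$, and use (5). ∎

### 3.3 Producing the first signal

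We must turn the output of linear oscillators into $e_{\sigma_0(t)}$ with almost no loss. To apply Lemma 4, we need oscillator states at different times to be almost orthogonal, and we need a small linear program that certifies this. We use a product code with parameters as in [2], together with a local relaxation of the kind used in linear programming decoding [11].

Let $\mathbb T=\mathbb R/\mathbb Z$. For a vector over $\mathbb T$, let $|\cdot|$ be the largest distance of a coordinate from 0. An *arc* is one of the sixteen sets $[j/16,(j+1)/16)\subset\mathbb T$.

**Lemma 6.** *Given $L\ge16$, one can construct in time polynomial in $L$ a perfect square $d$, rationals $\omega_1,\dots,\omega_d$, and described cones*
$$C_{l,I}\subset\{(u,s)\in\mathbb R^{2d}\times\mathbb R:\|u\|\le s\}\qquad(0\le l\le L,\ I\text{ an arc})$$
*with the following property. Put $\chi(t)=d^{-1/2}(e^{2\pi\mathrm i\omega_jt})_j\in\mathbb C^d=\mathbb R^{2d}$. There are unit vectors $\tilde\chi(t)$ with $\|\tilde\chi(t)-\chi(t)\|\le\varepsilon$ such that:*

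1. *if $2^{-l}t\in I$, then $(\tilde\chi(t),1)\in C_{l,I}$;*
2. *if $2^{-l}t$ is at distance at least $1/8$ from $I$, then $u^T\tilde\chi(t)\le4\varepsilon s$ on $C_{l,I}$.*

**Proof:** *Step 1: a small code.* Let $c=\lceil\sqrt{\log_2L}\rceil$ and $J=\lceil\log_c(L+1)\rceil$. Let $m$ be the least integer with $(3/4)^m\le\varepsilon/(2J)$. Let $H$ be the least square with $H\ge4/\varepsilon$. Let $Q$ be the least multiple of 16 with $Q\ge\max\{200cm,\,20mH/\varepsilon\}$. A *grid vector* has its coordinates in $Q^{-1}\mathbb Z/\mathbb Z$. We have
$$J=O(\log L/\log\log L),\qquad m=O(\log\log L),\qquad Q^{cm}=L^{o(1)},\qquad 4^{cm^2}=L^{o(1)}.$$

We construct matrices $A_1,\dots,A_R\in\{0,1,2,3\}^{m\times cm}$ such that every grid vector $\Delta\in\mathbb T^{cm}$ with $|\Delta|\ge1/9$ satisfies
$$|A_r\Delta|\ge1/6\quad\text{for all but a fraction }\varepsilon/J\text{ of the indices }r. \tag{11}$$

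Given such a $\Delta$, there are a coordinate $j$ and $k\in\{1,2,3\}$ with $|k\Delta_j|\ge1/3$. Fix all entries of a row except the $j$th. At least one of the choices $0$ and $k$ for this entry puts the product with $\Delta$ at distance at least $1/6$ from 0. Hence a uniformly random matrix fails with probability at most $(3/4)^m\le\varepsilon/(2J)$.

Hoeffding's inequality and a union bound now give (11) for a perfect square $R=O(J^2\varepsilon^{-2}cm\log Q)$. The method of conditional expectations finds the matrices in polynomial time, since all grid vectors and all candidate matrices can be listed. As $R=(\log L)^{O(1)}$, we have $R^J=L^{O(1)}$.

*Step 2: the frequencies.* Identify $l\in\{0,\dots,c^J-1\}$ with its digits $l_1\dots l_J$ in base $c$. Define vectors in $\mathbb T^m$, depending on $t$, by
$$\phi(\emptyset;l_1\dots l_J)=(2^{-l}t,0,\dots,0),$$
$$\phi(r_1\dots r_j;l_{j+1}\dots l_J)=A_{r_j}\big(\phi(r_1\dots r_{j-1};i\,l_{j+1}\dots l_J)\big)_{0\le i<c}.$$
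Every coordinate is a rational multiple of $t$. For $\phi\in\mathbb T^m$ put
$$E(\phi)=H^{-m/2}\big(e^{2\pi\mathrm ik^T\phi}\big)_{k\in\{1,\dots,H\}^m}.$$
Define $\chi(t)=R^{-J/2}(E(\phi(r_1\dots r_J)))_{r_1,\dots,r_J}$. Thus $d=R^JH^m$ is a square of polynomial size. Summing a geometric series shows that
$$|\langle E(\phi),E(\phi')\rangle|\le4/H\le\varepsilon\quad\text{if }|\phi-\phi'|\ge1/8. \tag{12}$$

*Step 3: the cones.* Fix $l$ and consider the tree whose nodes are the words $r_1\dots r_j$, $0\le j\le J$. At time $t$, the *value* of a node of depth $j<J$ is
$$\big(\phi(r_1\dots r_j;i\,l_{j+2}\dots l_J)\big)_{0\le i<c}\in\mathbb T^{cm}.$$
Its *main part* is the component with $i=l_{j+1}$. The value of a leaf, which is also its main part, is $\phi(r_1\dots r_J)$. Thus the main part of the $r$th child is $A_r$ times the value of its parent.

A *labelling* assigns to each node a grid vector of the same length as its value. It is *consistent* if the main part of the label of each $r$th child is within $1/50$ of $A_r$ times the label of its parent.

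To a labelling we associate a rational unit vector. Form $R^{-J/2}(E(\text{label}))_{\text{leaves}}$, and replace each $Q$th root of unity by a fixed rational point of the unit circle within $\varepsilon/2$ of it. Let $C_{l,I}$ be generated by the pairs $(u,1)$, where $u$ comes from a consistent labelling in which the root coordinate corresponding to $2^{-l}t$ lies in $I$.

This cone has a description of polynomial size. For each edge, take nonnegative weights on the permitted pairs of labels, and require their marginals to agree at every node. Let $s$ be the common total weight, and compute $u$ linearly from the leaf marginals. When $s=1$, sampling from the root downwards gives a random permitted labelling with these marginals. So the description is exact.

Rounding all values at time $t$ down to the grid gives a consistent labelling, because $(3cm+1)/Q\le1/50$. Let $\tilde\chi(t)$ be its vector, which does not depend on $l$. Then
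$$\|\tilde\chi(t)-\chi(t)\|\le\varepsilon/2+2\pi mH/Q\le\varepsilon.$$
Statement 1 holds because 16 divides $Q$.

*Step 4: statement 2.* Take a generator $(u,1)$ of $C_{l,I}$. Call a node *far* if its label is at distance at least $1/8$ from its value at time $t$. The root is far by assumption.

At a far node, round the difference between label and value to the grid and apply (11). For all but a fraction $\varepsilon/J$ of its children, label and value differ by at least
$$\frac16-\frac3{200}-\frac1{50}>\frac18.$$
Hence all but a fraction $\varepsilon$ of the leaves are far. By (12), $u^T\chi(t)\le\varepsilon/2+2\varepsilon$. Therefore $u^T\tilde\chi(t)\le4\varepsilon$. ∎

From now on $L=\log_2T_{N+1}$. Call $t$ *good* if its distance from $T_1\mathbb Z$ is at least 1. The next proof uses a connection between formulas and extended formulations that goes back to Hrubeš [13].

**Lemma 7.** *One can construct in polynomial time a gate $\Gamma_0$ such that $\|\Gamma_0(\tilde\chi(t))-e_{\sigma_0(t)}\|\le5\varepsilon$ for all good $t$.*

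**Proof:** The symbol $\sigma_0(t)$ is a function of the binary digits of $t$ of weight $2^{l-1}$, where $T_1\le2^{l-1}<T_{N+1}$. We first check that it has Boolean circuits of logarithmic depth.

Each $c_i$ and each coordinate of $b^0$ is a constant or one of the $a_j$. So each term of $m_0$ and each factor of $f_0(b^0)$ depends on $O(\log p)$ bits and can be read from a table. A sum in $\mathbb F$ is a bitwise parity. A product is found by a test for zero factors, tables of discrete logarithms and powers, and carry-save addition. Thus, for each $\sigma\in\mathbb F^3$, we can construct a formula of polynomial size in AND, OR and literals that expresses $\sigma_0(t)=\sigma$.

A literal says that $2^{-l}t$ lies in a specified half of $\mathbb T$. Replace it by the following monotone statement about atoms $[j,I]$:

> There are arcs $I_l,\dots,I_0$, with $I_l$ in the specified half and $I_{j-1}\subset2I_j$, such that all the atoms $[j,I_j]$ are true.

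Splitting recursively on the middle arc expresses this statement by a monotone formula of size $O(L^5)$. Call the resulting formula $\Phi_\sigma$.

Say that $[j,I]$ is *true at $t$* if $2^{-j}t\in I$, and *nearly true at $t$* if the distance from $2^{-j}t$ to $I$ is less than $1/8$. The true atoms satisfy $\Phi_{\sigma_0(t)}$. We claim that, for good $t$, the nearly true atoms satisfy no other $\Phi_\sigma$.

Consider a chain $I_l,\dots,I_0$ of nearly true atoms. Taking successive preimages under doubling gives a real $t'$ with $2^{-j}t'\in I_j$ for all $j\le l$. Then $|2^{-j}(t-t')|<1/4$ for these $j$. Doubling doubles any distance smaller than $1/4$, so $|2^{-l}(t-t')|<2^{-l}/4$. Thus $t$ is within $1/4$ of $t'+2^l\mathbb Z$. Since $t$ is good, $2^{-l}t$ and $2^{-l}t'$ lie in the same half of $\mathbb T$. So the original literal holds at $t$, and the claim follows by monotonicity.

In $\Phi_\sigma$ replace $[j,I]$ by $C_{j,I}$, AND by $\cap$, and OR by $+$. This gives a described cone $C_\sigma\subset\{\|u\|\le s\}$. By Lemma 6 and induction on the formula, for good $t$,
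$$(\tilde\chi(t),1)\in C_{\sigma_0(t)},\qquad u^T\tilde\chi(t)\le4\varepsilon s\ \text{ on }C_\sigma\ \text{ if }\sigma\ne\sigma_0(t).$$

Choose positive rationals $k_1,k_2$ with $k_1^2+k_2^2=1$ and $4\varepsilon\le k_2^2\le5\varepsilon$. Put $y_\sigma=(k_1e_\sigma,k_2)$ and
$$K=\Big\{\sum_\sigma(u_\sigma,s_\sigma y_\sigma):(u_\sigma,s_\sigma)\in C_\sigma\Big\}.$$
The $y_\sigma$ are unit vectors with mutual inner products at least $4\varepsilon$. Hence the pair $(\tilde\chi(t),y_{\sigma_0(t)})$ satisfies the hypotheses of Lemma 4. After discarding the last output coordinate, the gate returns $k_1e_{\sigma_0(t)}$, and $1-k_1\le5\varepsilon$. ∎

### 3.4 The network

Put
$$\gamma=\frac1{2T_{N+1}},\qquad T=\frac{\lceil\ln(1/\varepsilon)\rceil}{\gamma},\qquad \psi(t)=\sqrt{2\gamma}\,e^{\gamma(t-T)}.$$
Then $\|\psi\|_T\le1$, and $T$ is a multiple of every $T_i$, $i\le N+1$. On an interval of length at most $T_{N+1}$, the function $\psi^2$ varies by a factor of at most $e$. In this subsection the constants in $O(\cdot)$ are absolute.

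For $1\le i\le N$, let $\Gamma_i$ be the gate of the cone generated by the pairs of unit vectors
$$\Big(\frac{\mathbf 1_{\mathcal C}}{\sqrt p},\ \Big(\frac{p-1}{p+1}\,e_{\operatorname{out}_i(\mathcal C)},\ \frac{2\sqrt p}{p+1}\Big)\Big),\qquad\mathcal C\text{ a curve},$$
with the last output coordinate discarded. For distinct curves, the first components have inner product at most $3/p$. The second components have inner product at least $4p/(p+1)^2\ge3/p$. Lemma 4 therefore gives
$$\Gamma_i\big(s\mathbf 1_{\mathcal C}/\sqrt p\big)=s\,\frac{p-1}{p+1}\,e_{\operatorname{out}_i(\mathcal C)}\qquad(s\ge0). \tag{13}$$
*Stage $i$* is the rectifier (9) on $\mathbb R^{\mathbb F^3}$ with $\kappa=1/(2BT_i)$, $\ell=1/p$ and $v(0)=0$, followed by $\Gamma_i$.

**Lemma 8.** *On the input $\psi e_{\sigma_{i-1}}$, the output $y$ of stage $i$ satisfies $\|y-\psi e_{\sigma_i}\|_T=O(1/p)$.*

**Proof:** Write $v=\psi\hat v$, and let $\iota_\sigma(t)$ be the indicator of $\sigma_{i-1}(t)=\sigma$. Then
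$$\frac{d\hat v_\sigma}{dt}=\kappa\big[(2\iota_\sigma-\hat v_\sigma)_+-\hat v_\sigma/p\big]-\gamma\hat v_\sigma ,$$
so $0\le\hat v_\sigma\le2$. Consider an interval of Lemma 5, with left end $t_0$ and curve $\mathcal C$. If $\sigma\notin\mathcal C$, then $\hat v_\sigma\le2e^{-\kappa(t-t_0)/p}$.

If $\sigma\in\mathcal C$, the function $\Theta(t)=\int_{t_0}^t(\iota_\sigma-1/p)$ satisfies $|\Theta|\le T_i$. Put $\Delta=\hat v_\sigma-1-\kappa\Theta$. Since $(2\iota_\sigma-1)_+=\iota_\sigma$, there is $s(t)\in[0,1]$ with
$$\dot\Delta=-\kappa\big(s(t)+1/p\big)(\Delta+\kappa\Theta)-\gamma\hat v_\sigma.$$
Hence, almost everywhere,
$$\frac{d}{dt}|\Delta|\le-\frac\kappa p|\Delta|+2\kappa^2T_i+2\gamma.$$
We have $\kappa T_i=1/(2B)$ and $\gamma/\kappa\le1/B$. So in both cases
$$|\hat v_\sigma(t)-\mathbf 1_{\mathcal C}(\sigma)|\le2e^{-\kappa(t-t_0)/p}+4p/B.$$

Since $\kappa T_{i+1}=B/2$, the mean square of the right side over the interval is $O(p/B)$. Sum over the $p^3$ coordinates and over the intervals, using the bound on the variation of $\psi^2$. This gives
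$$\big\|v/\sqrt p-\psi\mathbf 1_{\mathcal C}/\sqrt p\big\|_T^2=O(p^3/B)=O(p^{-2}).$$
The assertion follows from (13), Lemma 5 and the nonexpansiveness of $\Gamma_i$. ∎

**Theorem 1.** *One can construct in polynomial time a block without input, and a rational initial state with $\|X(0)\|\le1$, as follows. The block has distinct state coordinates indexed by $a\in\mathbb F$. Each state $e_a$, with $z=0$, is a constant run. The run from $X(0)$ satisfies*
$$\|X(T)-e_{f_N(b)}\|=O(\sqrt\varepsilon).$$

**Proof:** Connect in series a source, the gate $\Gamma_0$, the stages $1,\dots,N$, and a last rectifier with $\kappa=\gamma$, $\ell=0$ and zero initial state. The coordinate indexed by $a$ is the coordinate $(0,a,0)$ of the last rectifier. At the state $e_a$ with $z=0$, all signals and velocities vanish and $w\ge0$.

Extend $\psi$ by zero beyond $T$. By completeness of the Laguerre functions, there are rationals $s_j$ with $\sum s_j^2\le1$ for which the scalar factor in (10) is within $\varepsilon$ of $\psi$ in $L^2$. The change of variable $t\mapsto\gamma t$ shows that these finitely many numbers can be chosen to depend only on $\varepsilon$.

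Take $\chi_0=\chi(0)$, which is rational. Let $S$ consist of $2\times2$ skew blocks whose angular speeds are rational and within $\varepsilon/T$ of $2\pi\omega_j$. The output of the source is then within $3\varepsilon$ of $\psi\tilde\chi$ in $\|\cdot\|_T$.

Let $u_i$ be the output of $\Gamma_i$. The integral of $\psi^2$ over the times that are not good is $O(1/T_1)$. So Lemma 7 gives $\|u_0-\psi e_{\sigma_0}\|_T=O(\varepsilon)$. By (7) and Lemma 8,
$$\|u_i-\psi e_{\sigma_i}\|_T\le\|u_{i-1}-\psi e_{\sigma_{i-1}}\|_T+O(1/p).$$
Since $N/p\le\varepsilon$, we obtain $\|u_N-\psi e_{\sigma_N}\|_T=O(\varepsilon)$.

The last rectifier has the exact run $u=v=\psi e_{\sigma_N}$. Its state has norm at most $\varepsilon$ at time 0 and equals $e_{\sigma_N}$ at time $T$. Comparing with this run by (7), we get $X(T)^Te_{f_N(b)}\ge1-O(\varepsilon)$. Comparing the whole network with the zero run gives $\|X(T)\|\le1$. These two bounds prove the estimate. All the numbers used have polynomially many bits. ∎

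### 3.5 The iterative methods

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. One can construct in polynomial time a monotone linear problem (1) with $1\le\|M\|\le2$, a point $x^0>0$, a solution $x^*$, and distinct coordinates indexed by $a\in\mathbb F$, such that*
$$\|x^0-x^*\|\le1+2\varepsilon,\qquad x^*+e_a\in\Omega^*\ \text{ for all }a,$$
*and every run of Methods A–D from $x^0$ satisfies*
$$\|x^\infty-x^*-e_{f_N(b)}\|\le c_0\sqrt\varepsilon. \tag{14}$$

**Proof:** *Step 1: a monotone flow.* Take the network of Theorem 1 and its run, along which $\|X(t)\|\le1$. For each $t$, the internal vectors with a given complementarity pattern form a polyhedron in the orthant. Choosing a vertex and using Cramer's rule, we may assume $\|z(t)\|\le\Lambda$, where $\Lambda$ is a computable number with polynomially many bits.

Let $Z^*=(3,\,3\cdot\mathbf 1,\,0)$. For a small rational $\zeta>0$ use the variables $Z=Z^*+(s,X,\zeta z)$, where $s$ is one new coordinate, and define
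$$G(Z)=\big(s/T,\ -\dot X,\ w/\zeta\big).$$
By (6), $G$ is monotone. Put $W(t)=Z^*+(\varepsilon e^{-t/T},X(t),0)$ and $\hat W(t)=W(t)+(0,0,\zeta z(t))$. Then
$$-\dot W\in G(\hat W)+N_+(\hat W).$$

Let $Z(t)$ be the curve of Lemma 2 that starts at $\hat W(0)$. Its speed is at most $\|\dot W(0)\|$, which does not depend on $\zeta$. Monotonicity gives $(\dot Z-\dot W)^T(Z-\hat W)\le0$, and therefore
$$\frac{d}{dt}\|Z-W\|^2\le2\zeta\Lambda\|\dot W(0)\|.$$
Put $Z^0=W(0)+(0,0,\zeta\mathbf 1)$. We can choose $\zeta$ with polynomially many bits so that
$$\zeta\|\mathbf 1\|\le\varepsilon/2,\qquad\|Z^0-Z(0)\|\le\varepsilon/16,\qquad\|Z(T)-W(T)\|\le\varepsilon. \tag{15}$$
The first coordinate is decoupled, so $Z_1(t)=3+\varepsilon e^{-t/T}$.

*Step 2: the problem.* Add a last coordinate, write $x=(Z,x_n)$, and let $\mathbf e$ be the first unit vector in the space of $Z$. For a small rational $h>0$ put
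$$F(x)=\big(hG(Z)-x_n\mathbf e,\ Z_1\big),\qquad x^*=(Z^*,0),\qquad x^0=(Z^0,h^3).$$
The new coupling is skew-symmetric, so $F$ is monotone. Its purpose is to make the test (4) bound the steps. The points $x^*$ and $x^*+e_a$ are solutions. For small $h$ we have $1\le\|M\|\le2$ and $\|x^0-x^*\|\le1+2\varepsilon$. By Lemma 1, all iterates stay within distance 2 of $x^*$.

In Steps 2–4, the constants in $O(\cdot)$ and $\asymp$ may depend on $G$, $T$, $\varepsilon$ and the fixed parameters. They do not depend on $h$, $k$ or the chosen steps. They have computable bounds with polynomially many bits, so a sufficiently small $h$ also has polynomially many bits.

We shall find numbers $\tau_k$ with $h\beta_k=O(\tau_k)$ and $\tau_k=O(h)$. Put $t_k=\sum_{j<k}\tau_j$. We prove by induction that, as long as $t_k\le T$, we have $x_n^{k+1}\le x_n^k$ and
$$\begin{gathered}Z^{k+1}=Z^k-\tau_k\big(G(Z^k)+O(h)\big)+\nu^k,\\ \nu^k\ge0,\qquad\|\nu^k\|=O(\tau_k),\qquad(\nu^k)^TZ^k=O(h\tau_k).\end{gathered} \tag{16}$$

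We first record a consequence. For $Y=Z(t_{k+1})\ge0$, relation (16) gives
$$\|Z^{k+1}-Y\|^2\le\|Z^k-Y\|^2+2\tau_kG(Z^k)^T(Y-Z^k)+O(h\tau_k).$$
By monotonicity,
$$\frac d{dt}\|Z^k-Z(t)\|^2\le2G(Z^k)^T(Z^k-Z(t)).$$
Integrate the second inequality over $[t_k,t_{k+1}]$ and add it to the first. Since $Z(t)$ is Lipschitz,
$$\|Z^{k+1}-Z(t_{k+1})\|^2\le\|Z^k-Z(t_k)\|^2+O(h\tau_k).$$
So, if (16) holds at all earlier iterations, then (15) gives, for small $h$,
$$\|Z^k-Z(t_k)\|\le\varepsilon/8. \tag{17}$$
In the induction step we may therefore use $x_n^k\le h^3$ and $3+\varepsilon/5\le x_1^k\le5$. In particular, $F_1(x^k)$ is positive and $F_1(x^k)\asymp h$.

*Step 3: Methods A, B and C.* Note that $F_n\ge0$ on the whole orthant. For Methods A and C, take $\tau_k=h\beta_k$, and let $\nu^k$ be the correction made to $Z$ by the projection. Then $(\nu^k)^TZ^{k+1}=0$, the last coordinate does not increase, and (16) follows.

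For Method B, put $r=x^k-x$ with $x=x^{k+1}$. Equation (2) becomes
$$\beta_kF_j=r_j\big(1+\mu x^k_j/x_j\big)=(1+\mu)r_j+\mu r_j^2/x_j. \tag{18}$$
Thus $r_j$ has the sign of $F_j$, and $|r_j|\le\beta_k|F_j|$. Take
$$\tau_k=\frac{h\beta_k}{1+\mu},\qquad\nu^k_j=\frac{\mu r_j^2}{(1+\mu)x_j}\quad(j<n).$$
Then $\|\nu^k\|=O(\tau_k)$ by (18), and $(\nu^k)^TZ^{k+1}=O(\tau_k^2)$. This gives (16).

*Step 4: Method D.* We add $D_k=g^k$ to the statement proved by induction. Identity (18) holds with $x=\tilde x^k$, $r=r^k$ and $F_j=F_j(x^k)$. It yields
$$r_1^k\ge\min\{1,\beta_kF_1(x^k)/3\},\qquad0\le r_n^k\le\min\{h^3,5\beta_k\},\qquad\|r^k\|\le O(h\beta_k)+r^k_n.$$
Since $\xi_n^k=-\beta_kr_1^k$, the test (4) gives $\beta_kr_1^k\le O(h\beta_k)+h^3$. If $\beta_k\ge1$, this means $r_1^k=O(h)$, and the lower bound on $r_1^k$ then bounds $\beta_k$. Hence $\beta_k=O(1)$ in all cases. Consequently
$$\|r^k\|^2=O(h^2\beta_k^2+h^3\beta_k),\qquad F_j(\tilde x^k)=h\big(G_j(Z^k)+O(h)\big)\quad(j<n).$$

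By (4), $\alpha_k\asymp1$. Put $\hat\beta_k=\alpha_k\beta_k/(1+\mu)$, so that $g^k=\min\{x^k,\hat\beta_kF(\tilde x^k)\}$ componentwise. Then $g^k_1$ is positive, $g_1^k\asymp\hat\beta_kh$, and $g_n^k\ge0$.

Suppose that $k\ge1$ and $g_j^kg_j^{k-1}<0$. Then $j<n$, and the numbers $F_j(\tilde x^k)$ and $F_j(\tilde x^{k-1})$ have opposite signs and differ by $O(h^2)$. So $|g^k_jg^{k-1}_j|=O(\hat\beta_k\hat\beta_{k-1}h^4)$. For small $h$ the first coordinate outweighs all these terms, and $(g^k)^Tg^{k-1}>0$. Thus $\lambda_k=0$ and $D_k=g^k$.

It follows that $1/2\le\delta_k=O(1+h/\beta_k)$. Put $\tau_k=(1-\rho)\delta_k\hat\beta_kh$, which has the required bounds. The update is
$$x^{k+1}=x^k-\min\Big\{(1-\rho)\min\{1,\delta_k\}\,x^k,\ \frac{\tau_k}{h}F(\tilde x^k)\Big\}.$$
The last coordinate does not increase. For $j<n$, let $\nu_j^k$ be the positive part of the second entry of the minimum minus the first. Then $\nu_j^k=O(\tau_k)$, and $\nu_j^k>0$ only if $x_j^k=O(\tau_k)$. This proves (16).

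*Step 5: the limit.* Since $\inf_k\beta_k>0$, there is a first $k$ with $t_k>T$, and $t_k-T=O(h)$. By (15), (17) and Theorem 1, this iterate is within $c_0\sqrt\varepsilon$ of $x^*+e_{f_N(b)}$, for an absolute constant $c_0$ and small $h$. That point is a solution, so Lemma 1 gives (14). ∎

The construction used only properties 1 and 2 of Lemma 3 and the degree bound. So Theorem 2 also holds with any $f_i$, $i\ge1$, in place of $f_N$.

## 4 Computational hardness results

Fix one of Methods A–D, and any rule for choosing steps that obeys the restrictions of Section 2. The *$\theta$-prediction problem* is the following. Given a solvable monotone linear problem (1) and $x^0>0$, with rational data in binary, find a rational vector $\hat x$ with
$$\|\hat x-x^\infty\|\le\theta\operatorname{dist}(x^0,\Omega^*).$$

**Theorem 3.** *For $\theta\ge1$ the $\theta$-prediction problem is solvable in polynomial time. For every fixed $\theta\in(0,1)$ it is PSPACE-hard under polynomial-time Turing reductions, even when $1\le\|M\|\le2$ and a solution is supplied with the input.*

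**Proof:** A solution $\bar x$ is found by minimizing the convex quadratic $x^TF(x)$ subject to $x\ge0$ and $F(x)\ge0$. By [16, Theorem 3.1.7],
$$\Omega^*=\{x\ge0:\ F(x)\ge0,\ (M+M^T)(x-\bar x)=0,\ q^T(x-\bar x)=0\}.$$
So $P_{\Omega^*}[x^0]$ is obtained from two convex quadratic programs, in polynomial time [15]. The first assertion now follows from (3).

Let $\theta<1$. Choose rationals $\theta_1<1$ and $\varepsilon\in(0,1/10)$ with $\theta(1+2\varepsilon)+c_0\sqrt\varepsilon\le\theta_1$. Put $m=\lceil1/(1-\theta_1^2)\rceil$. Given a quantified formula, let $p$ be the least power of 4 that exceeds both $N/\varepsilon$ and $3m^8$.

We first show that one prediction gives a list of at most $m$ candidates for any value $f_i(b)$. For $i=0$ the value can be computed directly. For $i\ge1$, let $\hat x$ be a prediction for the problem of Theorem 2, and put
$$\mathcal L=\{a\in\mathbb F:\|\hat x-x^*-e_a\|\le\theta_1\}.$$
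By (14) and the bound $\operatorname{dist}(x^0,\Omega^*)\le1+2\varepsilon$, the list contains $f_i(b)$. The mean squared distance from any point to $|\mathcal L|$ orthonormal vectors is at least $1-1/|\mathcal L|$. Hence $1-1/|\mathcal L|\le\theta_1^2$, and $|\mathcal L|\le m$.

We now decide the formula from such lists, using an idea of Cai and Hemachandra [7]. For $i=N,\dots,0$ we maintain a point $b$ and a table $V:\mathbb F\to\mathbb F$ such that $V(f_i(b))$ is the truth value. Initially $b=0$ and $V$ is the identity.

For $i\ge1$, the polynomial $a\mapsto f_{i-1}(b[j_i\leftarrow a])$ has degree at most 3. Obtain lists for its values at four points. Interpolation gives at most $m^4$ candidate polynomials, one of which is correct. Two distinct candidates agree in at most three points, and $p>3m^8$. So we can find $\bar a\in\mathbb F$ at which all the candidates take different values. For each candidate $P_1$ define
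$$V'(P_1(\bar a))=V\big(\Pi_i(b_{j_i},P_1(0),P_1(1))\big),$$
and put $V'=0$ elsewhere. By (5), the point $b[j_i\leftarrow\bar a]$ and the table $V'$ have the required property at level $i-1$.

At level 0 we evaluate $f_0$ and read off the truth value. The reduction takes polynomial time and uses at most $4N$ predictions. ∎

**Remark 1.** Theorem 2 with $b=0$ also gives a many-one reduction. Two solutions are supplied, at distance $\sqrt2$ from each other, and $\operatorname{dist}(x^0,\Omega^*)\le1+2\varepsilon$. The limit is promised to be within $c_0\sqrt\varepsilon$ of one of them. For every small fixed $\varepsilon$, deciding which one is PSPACE-hard.

**Remark 2.** One might hope to describe the limit approximately by a selection principle, such as least distance or largest entropy on $\Omega^*$. Unless P = PSPACE, no principle that can be evaluated in polynomial time describes it with a uniform ratio $\theta<1$.

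**Remark 3.** Theorem 3 is a worst-case result, and the entries of the hard matrices range over exponentially different magnitudes. It makes no claim about symmetric matrices, about unbounded steps in Methods A and B, or about the variant of Method D with a relaxation factor greater than 1.

## References

[1] A. Auslender, M. Teboulle and S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.* 12, 31–40 (1999).

[2] L. Babai, L. Fortnow, L. Levin and M. Szegedy, Checking computations in polylogarithmic time, *Proc. STOC* (1991).

[3] H.H. Bauschke and X. Wang, Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory, *Contemp. Math.* 513, 55–64 (2010).

[4] A. Bnouhachem, A. Ou-yassine, M.A. Noor and G. Lakhnati, *Appl. Math. Inf. Sci.* 10(4), 1375–1383 (2016).

[5] D. Boyce, Y. Nie, H. Bar-Gera, Y. Liu and Y. Hu, *Field Test of a Method for Finding Consistent Route Flows and Multiple-Class Link Flows in Road Traffic Assignments*, Report FHWA-HEP-10-038 (2010).

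[6] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland (1973).

[7] J.-Y. Cai and L.A. Hemachandra, A note on enumerative counting, *Inform. Process. Lett.* 38, 215–219 (1991).

[8] M.K. Çamlıbel, W.P.M.H. Heemels and J.M. Schumacher, On linear passive complementarity systems, *Eur. J. Control* 8, 220–237 (2002).

[9] V. Chatziafratis, T. Roughgarden and J.R. Wang, On the computational power of online gradient descent, *Proc. COLT* (2019).

[10] J. Fearnley and R. Savani, The complexity of the simplex method, *Proc. STOC* (2015).

[11] J. Feldman, M.J. Wainwright and D.R. Karger, Using linear programming to decode binary linear codes, *IEEE Trans. Inform. Theory* 51, 954–972 (2005).

[12] P.W. Goldberg, C.H. Papadimitriou and R. Savani, The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions, *ACM Trans. Econ. Comput.* 1(2) (2013).

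[13] P. Hrubeš, On the nonnegative rank of distance matrices, *Inform. Process. Lett.* 112, 457–461 (2012).

[14] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* 12, 747–756 (1976).

[15] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* 20(5), 223–228 (1980).

[16] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[17] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, *J. ACM* 39, 859–868 (1992).

[18] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, *Rev. Française Informat. Recherche Opérationnelle* 4, 154–158 (1970).

[19] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14, 877–898 (1976). The algorithm originates in [18].

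[20] A. Shamir, IP = PSPACE, *J. ACM* 39, 869–877 (1992).

[21] A. Shen, IP = PSPACE: simplified proof, *J. ACM* 39, 878–880 (1992).

[22] L.J. Stockmeyer and A.R. Meyer, Word problems requiring exponential time, *Proc. STOC* (1973).
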